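# Resonant contact sets and well-posedness of a quasi-variational obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the control-to-state operator of a quasi-variational obstacle problem is single-valued. The differential operator is linear, symmetric and elliptic, the dimension is at least two, and the obstacle is moved by a compact $C^1$ map. We prove that a state continues to a locally unique, Lipschitz function of the load and the obstacle if and only if certain linear problems, one for each admissible contact set, have only the zero solution. For linear maps the criterion is global. The proof is a degree argument along a Mosco-continuous path of cones. As an application we find the exact uniqueness threshold of the implicit Signorini problem.

**Keywords** Quasi-variational inequalities · Uniqueness · Mosco convergence · Optimal control

## 1 Introduction

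A system governed by a coercive variational inequality has one state for each control. A quasi-variational inequality (QVI) may have several, so Adly, Bergounioux and Ait Mansour [1] pose the control problem with a set-valued operator:

$$(\mathcal P)\qquad \min\{J(y,u),\ y\in\mathcal T(Bu,\psi),\ u\in U_{ad}\}.$$

In their model case [1, Example 1], specialized to obstacles, $\mathcal T(f,\psi)$ is the set of solutions to

$$y\ge\psi+m(y),\qquad Ay\ge f,\qquad \langle Ay-f,\,y-\psi-m(y)\rangle=0,$$

where $m$ is a compact map. The constraint may also act only on part of the domain, or on its boundary. Our question is: for which $m$ is $\mathcal T$ really set-valued?

One obstruction to well-posedness is easy to see. If $m$ is linear, the difference of two states with the same contact set $E$ solves

$$Av=0\ \text{ outside }E,\qquad v=m(v)\ \text{ on }E.$$

We call $E$ *resonant* if this problem has a nonzero solution. States with different contact sets satisfy no such equation, and in finite dimensional spaces the absence of resonance does not give uniqueness. We show that for a symmetric second order elliptic operator in dimension $n\ge2$, resonance is the only obstruction.

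1. If $m$ is compact and $C^1$, then $\mathcal T$ is single-valued and Lipschitz in $(f,\psi)$ around a state $\bar y$ if and only if no contact set that carries the reaction of $\bar y$ and lies in its coincidence set is resonant for $m'(\bar y)$ (Theorem 2).
2. If $m$ is compact and linear, then $\mathcal T$ is everywhere single-valued and Lipschitz if and only if no contact set is resonant. If moreover the values of $m$ are differences of potentials, the only alternative is a whole segment of states for some data (Theorem 3).
3. The implicit Signorini problem of [1, Example 2] has a unique state for all data if and only if the solution of one ordinary Signorini problem has integral less than $1$ (Theorem 4).

No smallness or order assumption is made on $m$. To our knowledge, the earlier uniqueness conditions for this class of problems are only sufficient.

Section 2 sets the problem, compares it with earlier work and collects the tools. In Sect. 3 we construct resonant sets. Section 4 contains the stability results, and Sect. 5 treats the control problem and the examples.

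## 2 The state problem

### 2.1 Setting the problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. We take either $V=H^1(\Omega)$ and $X=\overline\Omega$, or $V=H^1_0(\Omega)$ and $X=\Omega$. Let

$$\langle Ay,z\rangle=a(y,z)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jz+b\,yz\Big)dx,$$

where the coefficients are bounded, $(a_{ij})$ is symmetric and uniformly elliptic, $b\ge0$, and $a$ is coercive on $V$. We use $a$ as the scalar product of $V$. Norms, projections, orthogonal complements and adjoints $L^\top$ all refer to it.

Let us fix

- a nonempty, relatively closed set $\Sigma\subset X$, on which the constraint acts;
- a $C^1$ map $m:V\to V$ sending bounded sets to relatively compact sets. Each $m'(y)$ is then compact [8].

The data are $d=(f,\psi)\in D=V'\times V$, with $\|d\|=\|f\|_*+\|\psi\|$. We set

$$K(y)=\{w\in V\mid w\ge\psi+m(y)\text{ q.e. on }\Sigma\},$$

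where q.e. means outside a set of zero capacity. Then $\mathcal T(d)$ is the set of solutions to

$$y\in K(y),\qquad \langle Ay-f,w-y\rangle\ge0\quad\forall w\in K(y).\tag{2.1}$$

Uniqueness for (2.1) is usually obtained in one of two ways. The first is smallness of $m$ [15,19]. Its most general form known to us is Wachsmuth's [19, Theorem 3.2], which asks that $A\circ(\mathrm{Id}-m)^{-1}$ be strongly monotone and Lipschitz. The second goes back to Laetsch [12] and uses increasing maps that are concave or superhomogeneous. It also gives Lipschitz estimates for extremal solutions [2,5]. These works cover operators and noncompact maps that we do not, but they do not characterize the maps $m$ for which the problem is well-posed.

Our model is the theorem of Samelson, Thrall and Wesler [18], see [6]: a linear complementarity problem in $\mathbb R^N$ is uniquely solvable for all data if and only if all principal minors of its matrix are positive. Robinson [17] gave the local version. A resonant set is the analogue of a vanishing minor.

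One would expect to need two more conditions here. The first is a sign for each minor. The second is uniformity, because Dirichlet problems on varying sets may converge to relaxed problems involving capacitary measures [7]. Rauls and Wachsmuth [16] showed that both the intermediate contact sets and these measures occur in generalized derivatives of the obstacle problem. We shall see that neither condition is needed.

### 2.2 Capacity, potentials and contact sets

Elements of $V$ are identified with their quasi-continuous representatives on $X$, and sets are taken up to zero capacity. We use the following standard facts [9,13].

- **(C1)** An a.e. inequality between elements of $V$ holds q.e., and a convergent sequence in $V$ has a q.e. convergent subsequence. So sign conditions imposed q.e. define closed convex cones.
- **(C2)** The map $w\mapsto w^+$ is continuous and weakly sequentially continuous on $V$. If $vw=0$, then $a(v,w)=0$.
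- **(C3)** Let $\mathcal S=\{p\in V\mid a(p,w)\ge0\ \forall w\ge0\}$ be the cone of *potentials*. Each $p\in\mathcal S$ has a Radon measure $\mu_p\ge0$ on $X$, vanishing on sets of zero capacity, with $a(p,w)=\int w\,d\mu_p$ for all $w\in V$.
- **(C4)** Since $n\ge2$, for each point $x_0$ there are Lipschitz functions $0\le\eta_\varepsilon\le1$, equal to $1$ near $x_0$ and to $0$ outside the ball $\mathcal B(x_0,\varepsilon)$, with $\|\nabla\eta_\varepsilon\|_{L^2}\to0$ as $\varepsilon\to0$. In particular, points have zero capacity.

The dual of a convex cone $C$ is $C^*=\{q\mid a(q,w)\ge0\ \forall w\in C\}$. If $C$ is closed, the metric projections satisfy $P_{C^*}x=x+P_C(-x)$ and

$$q=P_{C^*}x\iff q\in C^*,\quad q-x\in C,\quad a(q,q-x)=0.\tag{2.2}$$

A *contact set* is a set $E=\Sigma\cap\{w=0\}$ with $w\in V$. Let $\zeta\in V$ be the distance to $\Sigma$ if $V=H^1(\Omega)$, and to $\Sigma\cup\Gamma$ otherwise. Then $E=\{\theta=0\}$ with $\theta=|w|+\zeta$. We put

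$$K_E=\{w\in V\mid w\ge0\text{ q.e. on }E\},\qquad V_E=K_E\cap(-K_E),$$
$$\mathcal S_E=\{p\in\mathcal S\mid\mu_p(X\setminus E)=0\},$$

and we denote by $H_E$ the orthogonal projection onto $V_E^\perp$. Thus $H_Ew$ equals $w$ on $E$ and solves the homogeneous equation outside $E$. The next lemma is classical (see [9,13]).

**Lemma 1** *Let $E=\{\theta=0\}$ with $0\le\theta\in V$.*

(i) *$K_E^*=\mathcal S_E$, and $\mathcal S_E-\mathcal S_E$ is dense in $V_E^\perp$.*

(ii) *Every $w\in V_E$ with $w\ge0$ is a limit of functions $w_j$ such that $0\le w_j\le c_j\theta$ for some constants $c_j$.*

(iii) *If $p\in\mathcal S$, then $H_Ep=P_{\mathcal S_E}p$ and $H_Ep\le p$.*

*Proof* Let $Q=\{w\ge0\}+\mathbb R\theta$. By (C3), $Q^*=\mathcal S_E$ and $Q\subset K_E\subset\mathcal S_E^*=\overline Q$. Hence $\overline Q=K_E$ and $(\mathcal S_E-\mathcal S_E)^\perp=V_E$, which gives (i).

In (ii) we have $-w\in\overline Q$. So $w=\lim u_j$ with $u_j\le c_j\theta$ and $c_j>0$, and we take $w_j=u_j^+$.

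For (iii) let $r=P_{\mathcal S_E}p$. By (2.2), $r-p\in K_E$ and $r=p$ $\mu_r$-a.e. Therefore

$$\|(r-p)^+\|^2=a(r-p,(r-p)^+)=-a(p,(r-p)^+)\le0.$$

So $r\le p$ and $r-p\in V_E$. As $r\in V_E^\perp$, we get $r=H_Ep$. □

Since $K(y)=\psi+m(y)+K_\Sigma$, problem (2.1) is equivalent to

$$z:=y-\psi-m(y)\in K_\Sigma,\qquad p:=y-A^{-1}f\in\mathcal S_\Sigma,\qquad a(p,z)=0.\tag{2.3}$$

We call $\mu_p$ the *reaction* of $y$. It is carried by the *coincidence set* $\Sigma\cap\{z=0\}$. With $R=P_{\mathcal S_\Sigma}$, (2.2) gives another equivalent form:

$$y=Y(f,\psi+m(y)),\qquad Y(f,\xi):=A^{-1}f+R(\xi-A^{-1}f).\tag{2.4}$$

**Definition 1** A contact set $E$ is *resonant* for a compact linear operator $L$ if $v=H_ELv$ for some $v\ne0$. A state $y\in\mathcal T(d)$ is *nonresonant* if no contact set that carries its reaction and is contained in its coincidence set is resonant for $m'(y)$.

### 2.3 Mosco convergence along a Peano curve

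Closed convex sets $C_j$ Mosco-converge to $C$ if $\operatorname{dist}(w,C_j)\to0$ for every $w\in C$, and every weak cluster point of a sequence $w_j\in C_j$ lies in $C$. In that case $P_{C_j}x\to P_Cx$ for all $x$ [14].

We fix a continuous curve $\gamma:[0,1]\to\mathbb R^n$ whose image contains $\overline\Omega$, and set $F_t=\gamma([0,t])$.

**Lemma 2** *Let $I,G_+,G_-$ be subsets of $X$, and set*

$$C=\{w\in V\mid \pm w\ge0\text{ q.e. on }G_\pm\},\qquad C_t=\{w\in C\mid w=0\text{ q.e. on }I\cap F_t\}.$$

*Then $C_0=C$, and the maps $(t,x)\mapsto P_{C_t}x$ and $(t,x)\mapsto P_{C_t^*}x$ are continuous.*

*Proof* The set $F_0$ is a point, so $C_0=C$. Projections are nonexpansive, so it is enough to show that $C_{t_j}$ Mosco-converges to $C_t$ when $t_j\to t$. For each $\varepsilon>0$ and large $j$, the sets $F_{t_j}$ and $F_t$ agree outside $\mathcal B(\gamma(t),\varepsilon)$.

Let $w_j\in C_{t_j}$ converge weakly to $w$ along a subsequence. By (C1), $w\in C$ and $w=0$ q.e. on $(I\cap F_t)\setminus\mathcal B(\gamma(t),\varepsilon)$ for every $\varepsilon$. By (C4), $w\in C_t$.

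Now let $w\in C_t$. Truncation preserves $C_t$, so by approximation we may assume that $w$ is bounded. Take $\eta_\varepsilon$ as in (C4), with $x_0=\gamma(t)$. Then $(1-\eta_\varepsilon)w\in C_{t_j}$ for large $j$, and $(1-\eta_\varepsilon)w\to w$ in $V$ as $\varepsilon\to0$. Hence $\operatorname{dist}(w,C_{t_j})\to0$. □

## 3 Existence of resonant contact sets

A matrix has positive principal minors exactly when it reverses the sign of no nonzero vector [6]. We now show that, in our setting, even a weak form of sign reversal forces an exact resonance.

**Theorem 1** *Let $L:V\to V$ be compact and linear, $I$ a contact set, $v\in V\setminus\{0\}$ and $z=v-Lv$. Set*

$$C=\{w\in V\mid w\ge0\text{ q.e. on }I\cap\{z\ge0\},\ \ w\le0\text{ q.e. on }I\cap\{z\le0\}\},\tag{3.1}$$

*and assume that*

$$a(v,w)\le0\qquad\forall w\in C.\tag{3.2}$$

*Then some contact set $E$ with $I\cap\{z=0\}\subset E\subset I$ is resonant for $L$.*

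*Proof* Suppose that no such set is resonant. Write $I=\{\theta=0\}$ with $0\le\theta\in V$. Let $C_t$ be as in Lemma 2 and $\Pi_t=P_{C_t^*}$. Since $C_1=V_I$, we have $\Pi_1=H_I$.

- *For every $t$, the equation $q=\Pi_tL^\top q$ has only the solution $q=0$.*

  Let $q$ be a solution. By (2.2),
  $$q\in C_t^*,\qquad w:=q-L^\top q\in C_t,\qquad a(q,w)=0.$$
  The contact set $E=I\cap\{w=0\}=\{|w|+\theta=0\}$ contains $I\cap\{z=0\}$.

  If $0\le u\le|w|+\theta$, then $|u|\le|w|$ on $I$, so $w\pm u\in C_t$. This gives $a(q,u)=0$. By Lemma 1(ii), $q\in V_E^\perp$. As $w\in V_E$, we obtain $q=H_EL^\top H_Eq$.

  If $q\ne0$, the Fredholm alternative shows that $1$ is also an eigenvalue of $H_ELH_E$. Then $E$ is resonant, which was excluded.

- *The equation $q=\Pi_0(L^\top q-\varepsilon v)$ has a solution for small $\varepsilon>0$.*

  By Lemma 2 and the compactness of $L^\top$, the map $(t,q)\mapsto\Pi_tL^\top q$ is a compact homotopy on the closed unit ball. It has no fixed point on the unit sphere. The Leray–Schauder degree [8] on the unit ball therefore satisfies
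  $$\deg(\mathrm{Id}-\Pi_0L^\top)=\deg(\mathrm{Id}-H_IL^\top)=\pm1,$$
  because the last map is linear and injective. Replacing $\Pi_0L^\top q$ by $\Pi_0(L^\top q-\varepsilon v)$ changes the map by at most $\varepsilon\|v\|$. For small $\varepsilon$ the degree is unchanged, so a solution exists.

For this solution, (2.2) gives $q\in C^*$ and $w:=q-L^\top q+\varepsilon v\in C$. Since $z\in C$,

$$a(v,w)=a(z,q)+\varepsilon\|v\|^2>0.$$

This contradicts (3.2). □

*Remark 1* Degree theory is a classical tool for complementarity problems [6]. What has no finite dimensional counterpart is that the cone $C$ can be deformed continuously into a subspace by enlarging the set where its elements vanish. This is why no sign condition appears.

## 4 Stability results for problem (2.1) with respect to $f$ and $\psi$

We can now prove the main result, under the assumptions of Sect. 2.1.

**Theorem 2** *Let $\bar y\in\mathcal T(\bar d)$. The following are equivalent.*

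(i) *The state $\bar y$ is nonresonant.*

(ii) *There are neighbourhoods $N$ of $\bar d$ and $W$ of $\bar y$, and a constant $c$, such that*

$$\|y^1-y^2\|\le c\,\|d^1-d^2\|\qquad\text{whenever }d^i\in N,\ y^i\in\mathcal T(d^i)\cap W.\tag{4.1}$$

(iii) *Property (ii) holds, and $N,W$ can be chosen so that $\mathcal T(d)\cap W$ has exactly one element for each $d\in N$.*

*Remark 2* Condition (i) only asks that certain linear operators be injective. No uniform bound on their inverses is assumed, and $\mathrm{Id}-m'(\bar y)$ need not be invertible.

*Proof* Let $L=m'(\bar y)$, and let $\bar z,\bar p$ be given by (2.3). The coincidence set is $I=\{\theta=0\}$, with $\theta=|\bar z|+\zeta$.

**(i) ⇒ (ii).** If (ii) fails, there are $d_k^i\to\bar d$ and $y_k^i\in\mathcal T(d_k^i)$, $i=1,2$, with $y_k^i\to\bar y$ and

$$t_k:=\|y_k^1-y_k^2\|>k\,\|d_k^1-d_k^2\|.$$

Let $z_k^i,p_k^i$ be given by (2.3), and let $\mu_k^i$ be the reactions. Set

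$$z_k=\frac{z_k^1-z_k^2}{t_k},\qquad p_k=\frac{p_k^1-p_k^2}{t_k}.$$

Along a subsequence, $(y_k^1-y_k^2)/t_k\rightharpoonup v$. Since $m$ is $C^1$ and $L$ is compact,

$$\|p_k\|\to1,\qquad p_k\rightharpoonup v,\qquad p_k-z_k\to Lv\ \text{strongly},\qquad z_k\rightharpoonup z:=v-Lv.\tag{4.2}$$

Each $z_k^i$ is nonnegative on $\Sigma$ and vanishes $\mu_k^i$-a.e. Hence

$$z_k^+=0\quad\mu_k^1\text{-a.e.},\qquad z_k^-=0\quad\mu_k^2\text{-a.e.}\tag{4.3}$$

We draw four consequences.

- *We have $v\ne0$.* By (4.3), $a(p_k,z_k)\le0$, that is, $\|p_k\|^2\le a(p_k,p_k-z_k)$. In the limit, $1\le a(v,Lv)$.

- *The reaction of $\bar y$ is carried by $I\cap\{z=0\}$.* By (4.3), $a(p_k^1,z_k^+)=a(p_k^2,z_k^-)=0$. Since $p_k^i\to\bar p$ strongly, (C2) gives $a(\bar p,|z|)=0$.

- *If $0\le w\le\theta$, then $a(v,w)=0$.* The functions
  $$w_k=\min(w,\ |z_k^1|+\zeta,\ |z_k^2|+\zeta)$$
  converge strongly to $w$ and vanish a.e. for both $\mu_k^1$ and $\mu_k^2$. So $a(p_k,w_k)=0$, and we pass to the limit.

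- *If $0\le w\le z^+$, then $a(v,w)\le0$.* Let $w_k=\min(w,z_k^+)$, so that $w_k\rightharpoonup w$. By (4.3), $a(p_k,w_k)\le0$. We have
  $$z_k^+=w_k+(z_k^+-w)^+,\qquad z_k^-w_k=0,\qquad (z_k^+-w)^+(w-w_k)=0.$$
  So (C2) yields
  $$a(z_k,w_k)=\|w_k\|^2+a\big((z_k^+-w)^+,w\big).$$
  It follows that
  $$\liminf_k a(z_k,w_k)\ge\|w\|^2+a(z^+-w,w)=a(z,w).$$
  Adding $a(p_k-z_k,w_k)\to a(Lv,w)$, we get $a(v,w)\le\liminf_k a(p_k,w_k)\le0$.

If $0\le w\le z^++\theta$, we write $w=\min(w,z^+)+(w-z^+)^+$. The last two points then give $a(v,w)\le0$.

Now let $w$ belong to the cone (3.1). Then $w^+$ vanishes q.e. on $I\cap\{z\le0\}=\{z^++\theta=0\}$, so Lemma 1(ii) gives $a(v,w^+)\le0$. Exchanging the indices $1$ and $2$ replaces $(v,z)$ by $(-v,-z)$ and gives $a(v,w^-)\ge0$. Thus (3.2) holds.

By Theorem 1 there is a resonant set $E$ with $I\cap\{z=0\}\subset E\subset I$. It carries the reaction of $\bar y$, so (i) fails.

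**(ii) ⇒ (iii).** The map

$$\mathcal F(f,\xi)=\big(f,\ \xi-m(Y(f,\xi))\big)$$

is a continuous compact perturbation of the identity of $D$. By (2.4), $Y(f,\xi)\in\mathcal T(\mathcal F(f,\xi))$. At the point $(\bar f,\bar\psi+m(\bar y))$ we have $Y=\bar y$ and $\mathcal F=\bar d$.

Choose an open ball $O$ around this point with $\mathcal F(O)\subset N$ and $Y(O)\subset W$. If two points of $O$ have the same image under $\mathcal F$, they have the same image under $Y$ by (4.1), and so they coincide. By Schauder's theorem on invariance of domain [8], $\mathcal F(O)$ is open. We replace $N$ by $\mathcal F(O)$.

**(iii) ⇒ (i).** Let $E\subset I$ be resonant, with $\bar p\in\mathcal S_E$. Take $v=H_ELv$ with $\|v\|=1$. Then $v\in V_E^\perp$ and $z:=v-Lv\in V_E$. Given $\varepsilon>0$, Lemma 1(i) provides $q^1,q^2\in\mathcal S_E$ with $\|v-q^1+q^2\|\le\varepsilon$. For $s>0$ put

$$y^1=\bar y+sv,\quad y^2=\bar y,\qquad z^1=\bar z+sz^+,\quad z^2=\bar z+sz^-,\qquad p^i=\bar p+sq^i.$$

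Then $z^i\in K_\Sigma\cap V_E$ and $p^i\in\mathcal S_E$. By (2.3), $y^i\in\mathcal T(d^i)$ for

$$d^i=\big(A(y^i-p^i),\ y^i-m(y^i)-z^i\big).$$

As $s\to0$, we have $d^i\to\bar d$ and $\|d^1-d^2\|\le\varepsilon s+o(s)$, whereas $\|y^1-y^2\|=s$. For $c\varepsilon<1$ this contradicts (4.1). □

We call (2.1) *well-posed* if it has exactly one solution for each $d\in D$, and this solution is a Lipschitz function of $d$.

**Theorem 3** *Assume that $m$ is compact and linear.*

1. *Problem (2.1) is well-posed if and only if no contact set is resonant for $m$.*
2. *If moreover $m(V)\subset\mathcal S-\mathcal S$, then either (2.1) is well-posed, or $\mathcal T(d)$ contains a nontrivial segment for some $d$.*

*Remark 3* The assumption of point 2 holds if the $a_{ij}$ are Lipschitz and $m(V)\subset H^2(\Omega)$, because $Am(y)$ is then given by densities in $L^2(\Omega)$ and $L^2(\Gamma)$. For such maps, merely knowing that every $\mathcal T(d)$ is at most countable gives existence, uniqueness and Lipschitz dependence.

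*Proof* The state $0\in\mathcal T(0)$ has coincidence set $\Sigma$ and zero reaction. So it is nonresonant exactly when no contact set is resonant. The graph of $\mathcal T$ is invariant under multiplication by positive numbers. Hence property (iii) of Theorem 2 at this state is equivalent to well-posedness. This proves point 1.

For point 2, let $v=H_Em(v)\ne0$ and $z=v-m(v)\in V_E$. By Lemma 1(iii), $v=q^1-q^2$ with $q^i\in\mathcal S_E$. Take $f=-Aq^2$ and $\psi=-z^-$. For $y=sv$ with $0\le s\le1$,

$$y-A^{-1}f=sq^1+(1-s)q^2,\qquad y-\psi-m(y)=sz^++(1-s)z^-.$$

So (2.3) holds for all these $y$. □

The usual smallness condition can now be replaced by an exact one.

**Corollary 1** *Let $L$ be compact and linear. Let $\Lambda\le\|L\|$ be the supremum of the positive eigenvalues of $H_EL$ over all contact sets $E$, with $\Lambda=0$ if there are none. Then (2.1) with $m=tL$ is well-posed for $0\le t<1/\Lambda$. If $\Lambda>0$, it is not well-posed for $t=1/\Lambda$, and the supremum is attained.*

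*Proof* The first claim follows from Theorem 3. Suppose that the problem is well-posed for $t_0=1/\Lambda$, with Lipschitz constant $c$. A solution for $tL$ with data $(f,\psi)$ is a solution for $t_0L$ with data $(f,\psi+(t-t_0)Ly)$. So an estimate of the form (4.1) holds globally for $tL$ whenever $c\,|t-t_0|\,\|L\|<1$. By Theorem 2 at the origin, no contact set is resonant for these $tL$. This contradicts the definition of $\Lambda$. Attainment now follows from Theorem 3. □

The last assertion gives an optimal shape without relaxation. For linear costs, a result of this kind is due to Buttazzo and Velichkov [4].

For nonlinear $m$ we obtain a global statement under the standing assumption of [1].

**Proposition 1** *Fix $(f,\psi)\in D$ and assume that $0\in K(y)$ for all $y\in V$. If every state in $\mathcal T(sf,\psi)$ is nonresonant for $0\le s\le1$, then $\mathcal T(f,\psi)$ has exactly one element.*

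*Proof* Let $Z=\{(s,y)\mid 0\le s\le1,\ y\in\mathcal T(sf,\psi)\}$. Taking $w=0$ in (2.1) gives $\|y\|\le s\|f\|_*$ on $Z$. By (2.4) and the compactness of $m$, the set $Z$ is compact. By Theorem 2, its projection to $[0,1]$ is a local homeomorphism. So the number of states is finite and independent of $s$. For $s=0$ there is exactly one, namely $y=0$. □

## 5 The optimal control problem

### 5.1 Existence result

Let $U$ be a Hilbert space, $B:U\to V'$ a compact linear operator, and $U_{ad}\subset U$ nonempty, closed and convex. In $(\mathcal P)$ we take

$$J(y,u)=\|y-y_d\|^2_{L^2(\Omega)}+\alpha\|u\|_U^2,\qquad y_d\in L^2(\Omega),\ \alpha>0.$$

For linear maps, the absence of resonance can replace the assumption $0\in K(y)$ of [1].

**Proposition 2** *Assume that $m$ is compact and linear, with no resonant contact set. Then $(\mathcal P)$ has an optimal solution for every $\psi$, and the square root of its optimal value is Lipschitz in $\psi$.*

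*Proof* By Theorem 3, the state is unique and is a Lipschitz function of $(Bu,\psi)$. A minimizing sequence of controls is bounded, so a subsequence converges weakly in $U_{ad}$. Its states converge strongly because $B$ is compact, and the limit pair is optimal. Finally, $\sqrt J$ is Lipschitz in $y$ uniformly in $u$, which gives the second claim. □

### 5.2 Examples

*Example 1 Implicit Signorini problem*

Let $V=H^1(\Omega)$, $\Sigma=\Gamma$ and $a(y,z)=\int_\Omega(\nabla y\cdot\nabla z+yz)\,dx$. Let $B$ be the embedding of $U=L^2(\Omega)$ in $V'$. For $h,\varphi\in H^{1/2}(\Gamma)$ of any sign, consider

$$\begin{cases}-\Delta y+y=u&\text{in }\Omega,\\[2pt] y\ge h+s,\quad \partial_ny\ge0,\quad (y-h-s)\,\partial_ny=0&\text{on }\Gamma,\\[2pt] s=-\langle\partial_ny,\varphi\rangle_\Gamma .\end{cases}\tag{5.1}$$

Existence was studied by Bensoussan and Lions [3] and by Joly and Mosco [11]. Gachechiladze [10] derived sufficient conditions for uniqueness from a maximum principle, and found data with no solution.

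We extend $h$ to $V$ by a bounded extension operator, and $\varphi$ by solving $-\Delta\varphi+\varphi=0$. By Green's formula, (5.1) is problem (2.1) with

$$m(y)=-a(y,\varphi)\mathbf 1,\qquad f=Bu,\qquad\psi=h+\Big(\int_\Omega u\varphi\,dx\Big)\mathbf 1.$$

Let $r=R(-\varphi)$. This is the solution of the ordinary Signorini problem with obstacle $-\varphi$ and no load. Set

$$\rho=\int_\Omega r\,dx,\qquad\rho_0=-\int_\Omega\varphi\,dx.$$

**Theorem 4** *We have $\rho_0\le\rho$, and the following hold.*

1. *If $\rho<1$, then (5.1) has exactly one solution for all $(u,h)\in L^2(\Omega)\times H^{1/2}(\Gamma)$, and it is Lipschitz in $(u,h)$.*
2. *If $\rho\ge1$, then (5.1) has a nontrivial segment of solutions for $u=0$ and some $h$.*
3. *If $\rho>1$, then for every $h$ there is a nonempty open set of controls having at least two states.*
4. *Problem $(\mathcal P)$ governed by (5.1) has an optimal solution for all $h$ and all $U_{ad}$ if and only if $\rho_0<1$.*

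*Proof* The constant $\mathbf 1$ is a potential. By Lemma 1(iii), $e_E:=H_E\mathbf 1$ lies in $\mathcal S_E$, and $e_E\le1$. Since $H_Em(v)=-a(v,\varphi)e_E$, the set $E$ is resonant exactly when

$$\kappa(E):=-a(e_E,\varphi)=1.$$

We first find the range of $\kappa$. As $r+\varphi\in K_\Gamma$ and $r\in\mathcal S$,

$$\kappa(E)\le a(e_E,r)\le a(\mathbf 1,r)=\rho.$$

In particular $\rho_0=\kappa(\Gamma)\le\rho$. For $E^*=\Gamma\cap\{r+\varphi=0\}$ both inequalities are equalities, because $r+\varphi\in V_{E^*}$ and $r\in\mathcal S_{E^*}$. By Lemma 2 with $C=V$, the function $t\mapsto\kappa(E^*\cap F_t)$ is continuous, and it goes from $0$ to $\rho$. So a resonant set exists if and only if $\rho\ge1$. Point 1 follows from Theorem 3.

Next put $x=h-A^{-1}Bu$. By (2.4), the formula $y=A^{-1}Bu+R(x+s\mathbf 1)$ gives a bijection between the states and the zeros of

$$G_x(s)=s+a\big(R(x+s\mathbf 1),\varphi\big).$$

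Since $R$ is nonexpansive and $R(s\mathbf 1)=s^+e_\Gamma$,

$$|G_x(s)-G_{x'}(s)|\le\|\varphi\|\,\|x-x'\|,\qquad G_0(s)=s-\rho_0s^+.\tag{5.2}$$

For $0\le\tau\le1$, the function $(1-\tau)(\mathbf 1-e_E)$ is nonnegative and vanishes on $E$. So (2.2) gives

$$R(e_E-\mathbf 1+\tau\mathbf 1)=\tau e_E.\tag{5.3}$$

For point 2, choose $E$ with $\kappa(E)=1$, and take $u=0$ and $h=e_E-\mathbf 1$. By (5.3), every $\tau e_E$ with $0\le\tau\le1$ is a state.

For point 3, let $0<\beta<\rho-1$ and $x_0=e_{E^*}-(1+\beta)\mathbf 1$. By (5.3),

$$G_{x_0}(\beta)=\beta>0,\qquad G_{x_0}(\beta+1)=\beta+1-\rho<0.$$

By (5.2), these signs persist for $x$ near $x_0$, and $G_x(s)\to-\infty$ as $s\to-\infty$. So $G_x$ has at least two zeros. The map $u\mapsto h-A^{-1}Bu$ is continuous and has dense range in $V$, which gives the claim.

For point 4, let first $\rho_0<1$. By (5.2), every $G_x$ has a zero, and all its zeros satisfy

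$$\min(1,1-\rho_0)\,|s|\le\|\varphi\|\,\|x\|.$$

Along a subsequence of a minimizing sequence, we therefore have $u_k\rightharpoonup u\in U_{ad}$, $x_k\to x$ and $s_k\to s$, with $G_x(s)=0$. The states converge strongly, and the limit pair is optimal.

If $\rho_0\ge1$, take $h=1$ and $U_{ad}=\{0\}$. Then $G_{\mathbf 1}(s)=s-\rho_0(1+s)^+<0$ for all $s$, so there is no feasible pair. □

*Remark 4* Theorem 4 of [1] asserts the existence of an optimal pair for every $\varphi$. The assumption $0\in K(y)$ made there fails in this example, and point 4 gives the restriction that must be added.

*Remark 5* Here the strong monotonicity condition of [19] reads $\frac12\big(|\Omega|^{1/2}\|\varphi\|+\rho_0\big)<1$, since the left side is the maximum of $a(v,m(v))$ on the unit sphere. On the other hand,

$$\rho=-\int\varphi\,d\mu_{e_{E^*}}\le\|\varphi^-\|_{L^\infty(\Gamma)}\int_\Omega e_{E^*}\,dx\le|\Omega|\,\|\varphi^-\|_{L^\infty(\Gamma)}.$$

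So point 1 covers weights that change sign and have arbitrarily large norm.

*Example 2 Maps that decrease the maximum norm*

We return to the general setting. If $x\le c$ with $c\ge0$, then $w=(H_Ex-c)^+$ lies in $V_E$, and $0=a(H_Ex,w)\ge\|w\|^2$. Hence $\|H_Ex\|_\infty\le\|x\|_\infty$.

Let $m$ be compact and linear, with $m(V)\subset L^\infty(\Omega)$ and $\|m(v)\|_\infty<\|v\|_\infty$ for all bounded $v\ne0$. Then no contact set is resonant. So the state is Lipschitz from $V'\times V$ to $V$, whatever the norm of $m$ on $V$.

*Example 3 The assumption $n\ge2$ is needed*

Let $V=H^1(0,1)$ and $\Sigma=\{0\}$. Let $e\in\mathcal S_\Sigma$ have norm $1$, and set $m(y)=2a(y,e)e$. The only contact sets are $\emptyset$ and $\Sigma$, and the only nonzero eigenvalue of the operators $H_Em$ is $2$. So no set is resonant. Yet $\mathcal T(0,-e)=\{0,e\}$.

*Example 4 The assumption in point 2 of Theorem 3 is needed*

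Let $\Sigma=X$. Choose $e$ of norm $1$ such that $Ae$ is not a measure, and set $m(y)=a(y,e)e$. The set $X$ is resonant, so (2.1) is not well-posed.

However, let $v$ be the difference of two states with the same data. By (2.3), $v\in\mathcal S-\mathcal S$ and

$$\|v\|^2-a(v,e)^2=a(v,v-m(v))\le0.$$

So $v$ is a multiple of $e$, and hence $v=0$. There is never more than one state.

## 6 Conclusion

For a symmetric elliptic operator in dimension at least two and a compact $C^1$ obstacle map, local Lipschitz well-posedness is decided by the injectivity of one linear problem for each admissible contact set. For linear maps the same test decides global well-posedness. The proof relies on the locality of the form, the compactness of $m$, and the fact that points have zero capacity. We have not treated nonlinear operators $A$ or the friction term of [1, Example 4]. With friction, one would expect a criterion involving pairs of contact and sticking sets.

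## References

1. Adly, S., Bergounioux, M., Ait Mansour, M.: Optimal control of a quasi-variational obstacle problem. J. Glob. Optim. **47**, 421–435 (2010)
2. Alphonse, A., Hintermüller, M., Rautenberg, C.N., Wachsmuth, G.: Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability, and optimal control. Interfaces Free Bound. **27**, 521–573 (2025)
3. Bensoussan, A., Lions, J.L.: Contrôle impulsionnel et inéquations quasi-variationnelles. Dunod, Paris (1982)
4. Buttazzo, G., Velichkov, B.: A shape optimal control problem with changing sign data. SIAM J. Math. Anal. **50**, 2608–2627 (2018)
5. Christof, C., Wachsmuth, G.: Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities. SIAM J. Control Optim. **60**, 3430–3456 (2022)
6. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
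7. Dal Maso, G., Mosco, U.: Wiener's criterion and Γ-convergence. Appl. Math. Optim. **15**, 15–63 (1987)
8. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
9. Fukushima, M., Oshima, Y., Takeda, M.: Dirichlet Forms and Symmetric Markov Processes, 2nd edn. De Gruyter, Berlin (2011)
10. Gachechiladze, A.: A maximum principle and the implicit Signorini problem. Mem. Differential Equations Math. Phys. **23**, 17–50 (2001)
11. Joly, J.-L., Mosco, U.: À propos de l'existence et de la régularité des solutions de certaines inéquations quasi-variationnelles. J. Funct. Anal. **34**, 107–137 (1979)
12. Laetsch, T.: A uniqueness theorem for elliptic quasi-variational inequalities. J. Funct. Anal. **18**, 286–287 (1975)
13. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
14. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
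15. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
16. Rauls, A.-T., Wachsmuth, G.: Generalized derivatives for the solution operator of the obstacle problem. Set-Valued Var. Anal. **28**, 259–285 (2020)
17. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
18. Samelson, H., Thrall, R.M., Wesler, O.: A partition theorem for Euclidean $n$-space. Proc. Amer. Math. Soc. **9**, 805–807 (1958)
19. Wachsmuth, G.: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. Calc. Var. Partial Differential Equations **59**, 95 (2020)
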